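# Separable Approximations Solve Nonseparable Stochastic Search Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex stochastic search methods that learn a separable, piecewise linear approximation from gradient observations and act greedily on it. They have been applied to nonseparable problems for over twenty years, although the convergence proofs for their slope updates assume a separable objective or a scalar resource. We show that separability is unnecessary, provided that an observation made at a breakpoint is divided between the two adjacent slopes in proportions given by the dual solution. With this rule, the method attains the minimax rate for convex problems with bounded gradients and finitely many states. It needs no exploration and no declining stepsize. The same update solves deterministic convex programs with $T$ stages and $d$ resources in $O(T^2d^2/\epsilon^2)$ passes. For stochastic multistage programs, kernel weights make its average cost converge almost surely to the optimum, whatever the distribution of the data. In contrast, the customary rule of updating both slopes can fail on arbitrarily fine grids, for every stepsize sequence.

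## 1 Introduction

Stochastic search with an observable state variable is the problem

$$\min_{x\in\mathcal X(s)}\ \mathbb E\,[F(x,s,Z)\mid S=s],\tag{1}$$

where the state $S$ is seen before the decision $x\in\mathbb R^d$ is made, $Z$ is a random outcome and $F$ is convex in $x$. Often the only feedback is a gradient at the chosen decision. For example, a distributor sees a weather forecast, stocks $d$ warehouses, and then solves a linear program to meet demand. The dual variables of that program give the gradient.

Hannah, Powell and Blei [11] approach Problem (1) by fitting one convex, piecewise linear function to each coordinate and minimizing the sum. They suggest that such a sum can locate the optimum even when the objective is not separable, as happens when one warehouse can cover for another. Their convergence theorem, however, assumes separability, strong convexity, smoothness and consistency of the fitted slopes. The SPAR algorithm of Powell, Ruszczyński and Topaloglu [18], on which they build, has the same gap. Its convergence is proved for separable problems and its near-optimality is observed on nonseparable ones.

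We close this gap for the SPAR recursion by specifying which slopes are updated. A minimizer usually lies on a breakpoint, and the multiplier that certifies its optimality is an average of the slopes on the two sides. We divide the new observation between those slopes with the same averaging coefficients, and call this the *multiplier split*. Let decisions lie in $[0,D]^d$ and let gradient entries be bounded by $B$. We treat two classes of problems.

- **Single-stage problems.** With $C$ possible states, the average regret after $N$ observations is at most $3dBD\sqrt{C/N}$ on every sample path. No method improves this by more than a constant factor, even if it observes entire functions.
- **Multistage problems.** When the approximations are used as value functions on a scenario tree with $T$ stages and at most $C$ nodes per stage, the average expected error is at most $3TdBD\sqrt{C/N}$. For an arbitrary exogenous process, the average cost converges to the optimum when the history is used as the state variable.

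Earlier proofs show that the learned slopes approach the true ones. A nonseparable function has no true marginal slopes, so we argue differently. We find a bounded linear function of the slopes that increases, up to a discretization error, by at least the stepsize times the regret. The projection that restores convexity can only increase it further.

Section 2 reviews earlier work. Sections 3 and 4 give the algorithms and convergence theorems for the two problem classes. Section 5 treats the choice of weights, Section 6 gives a counterexample and lower bounds, and Section 7 lists what remains open.

## 2 Literature review

Separable, piecewise linear approximations were developed for resource allocation because they keep the subproblems linear and preserve network structure. Godfrey and Powell [10] introduced an adaptive slope update, and Powell, Ruszczyński and Topaloglu [18] proved convergence of the projected update that we use, for separable objectives. Nascimento and Powell [16] proved multistage convergence under greedy decisions for a scalar resource. For interacting resources, the evidence comes from experiments in fleet management [19] and energy storage [2].

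Two related methods have guarantees for nonseparable two-stage problems. The SHAPE algorithm of Cheung and Powell [7] adds linear corrections to a fixed strongly convex function, so it does not learn a shape. Zhou et al. [21] combine piecewise linear approximations with stochastic subgradient steps. They can drop those steps for network recourse when the initial functions are suitably constructed.

In online learning, projected gradient descent attains average regret of order $N^{-1/2}$ [22], and this order is optimal [1]. Hazan and Megiddo [13] add a state variable. Our single-stage rate is therefore the classical one, and the new fact is that greedy separable approximation attains it. The idea of mixing two adjacent grid points so that a mean discrepancy vanishes comes from calibrated forecasting; see Foster [8] and Foster and Hart [9]. Random selection of a neighboring grid point is also mentioned in [11], with no prescribed probabilities.

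In stochastic programming, value functions are usually built from multidimensional cuts [17]. Zhang and Sun [20] show that such a method can need on the order of $(T/8\epsilon)^{d/2-1}$ iterations to close its optimality gap on convex problems. Recent work gives bounds that are polynomial in the horizon [14], and dimension-free bounds for deterministic [4] and strongly convex stochastic [3] variants. Barty, Roy and Strugarek [5] use kernels to run stochastic gradient steps on policies. None of these results covers separable value functions.

## 3 Single-stage optimization with an observable state variable

At iteration $n$ we see $S_n$, choose $x_n\in\mathcal X(S_n)$, and observe a subgradient $\hat\beta_n$ of $F(\cdot,S_n,Z_n)$ at $x_n$. A superscript $k$ denotes a coordinate.

### 3.1 Algorithm for single-stage optimization

Divide $[0,D]$ into $M$ closed cells of length $\delta=D/M$, with midpoints $a_1<\dots<a_M$. Let

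$$\mathcal V=\{v\in\mathbb R^M: v_1\le\dots\le v_M\},$$

and let $\Pi$ be the Euclidean projection onto this closed convex cone. It is computed by replacing blocks of adjacent entries with their averages. Each $v\in\mathcal V$ defines a convex function on $\mathbb R$ that has slope $v_j$ on cell $j$ and continues linearly outside $[0,D]$. We store a vector $v_n^k(c)\in\mathcal V$ for each coordinate $k$ and each of $C$ clusters $c$.

**Step 1: Observe $S_n$ and generate weights.** Choose any probability vector $w_n(1),\dots,w_n(C)$, and set $\bar v_n^k=\sum_c w_n(c)v_n^k(c)\in\mathcal V$.

**Step 2: Choose $x_n$.** Let $f_n^k$ have slopes $\bar v_n^k$, and put $\bar F_n(x)=\sum_k f_n^k(x^k)$. Let $x_n$ be any minimizer of $\bar F_n$ over $\mathcal X(S_n)$.

**Step 3: Compute the multiplier split.** Optimality of $x_n$ gives a vector $\lambda_n$ with

$$\lambda_n\in\partial\bar F_n(x_n),\qquad \langle\lambda_n,y-x_n\rangle\ge0\quad\text{for all }y\in\mathcal X(S_n).\tag{2}$$

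In a linear program, $\lambda_n^k$ is the dual variable of the constraint that writes $x^k$ as a sum of segments. The subdifferential of $f_n^k$ at $x_n^k$ is the convex hull of the slopes of the one or two cells that contain $x_n^k$. So there is a probability vector $\theta_n^k$, supported on those cells, with

$$\lambda_n^k=\sum_j\theta_{n,j}^k\,\bar v_{n,j}^k.\tag{3}$$

**Step 4: Observe $\hat\beta_n$ and update the slopes.** For each $k$ and $c$, set

$$v_{n+1}^k(c)=\Pi z,\qquad z_j=v_{n,j}^k(c)+\alpha_n\,w_n(c)\,\theta_{n,j}^k\big(\hat\beta_n^k-v_{n,j}^k(c)\big).\tag{4}$$

When $C=1$ and $\theta_n^k$ is concentrated on one cell, Equation (4) is the smoothing and projection step of [18].

### 3.2 Convergence analysis

We use three assumptions.

**(A3.1)** Each $\mathcal X(s)$ is a nonempty, closed, convex subset of $[0,D]^d$.

**(A3.2)** $F$ is convex in $x$. The entries of every $\hat\beta_n$ and the initial slopes lie in $[-B,B]$.

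**(A3.3)** The stepsizes satisfy $1\ge\alpha_1\ge\alpha_2\ge\dots>0$.

These assumptions place no restriction on how states and outcomes are generated, and the algorithm does not need to know $B$. Define

$$\epsilon_N=dBD\left(\frac{CM}{N\alpha_N}+\frac1M\right).$$

For $N\ge C$, the *standard parameters* are $\alpha_n=1$ and $M=\lceil\sqrt{N/C}\,\rceil$. They give $\epsilon_N\le3dBD\sqrt{C/N}$.

**Theorem 3.1.** *Suppose that (A3.1)–(A3.3) hold. On every sample path, for all $y_n\in\mathcal X(S_n)$ and all $m(1),\dots,m(C)\in[0,D]^d$,*

$$\frac1N\sum_{n=1}^N\big[F(x_n,S_n,Z_n)-F(y_n,S_n,Z_n)\big]\le\epsilon_N+\frac{2B}{N}\sum_{n=1}^N\sum_c w_n(c)\,\|y_n-m(c)\|_1.$$

The last term measures how much the competing decisions vary within a cluster, and we call it the *spread*. Suppose that there are $C$ states and that each is its own cluster. Taking $y_n=m(S_n)$, with $m(s)$ optimal for Problem (1), makes the spread zero. If the pairs $(S_n,Z_n)$ are i.i.d., the decision rule of a uniformly chosen iteration then has expected excess cost at most $\epsilon_N$.

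The theorem rests on the following property of the update, which we use again in Section 4.

**Proposition 3.2.** *Let $x_n\in[0,D]^d$ and $\hat\beta_n\in[-B,B]^d$ be arbitrary, and let $\theta_n^k$ be any probability vector supported on the cells containing $x_n^k$. Define $\lambda_n$ by (3) and update by (4), starting from slopes in $[-B,B]$, under (A3.3). Then all slopes remain in $[-B,B]$. Moreover, for all $y_n\in\mathbb R^d$ and $m(c)\in[0,D]^d$,*

$$\sum_{n=1}^N\langle\hat\beta_n-\lambda_n,\,x_n-y_n\rangle\le\frac{dCMBD}{\alpha_N}+\sum_{n,k,c,j}w_n(c)\,\theta_{n,j}^k\big(\hat\beta_n^k-v_{n,j}^k(c)\big)\,e_{n,j}^k(c),\tag{5}$$

*where $e_{n,j}^k(c)=(x_n^k-a_j)+(m^k(c)-y_n^k)$. In particular,*

$$\sum_{n=1}^N\langle\hat\beta_n-\lambda_n,\,x_n-y_n\rangle\le N\epsilon_N+2B\sum_{n,c}w_n(c)\,\|y_n-m(c)\|_1.\tag{6}$$

*Proof.* Each $z_j$ in (4) is a convex combination of numbers in $[-B,B]$, and $\Pi$ only takes averages. This proves the first statement.

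Fix $k$ and drop it from the notation. Let $u(c)$ be the vector with entries $u_j(c)=a_j-m(c)$, and define

$$\Psi_n=\sum_c\langle v_n(c),u(c)\rangle.$$

The sum $\sum_j|a_j-m|$ is convex in $m$ and equals $MD/2$ at $m=0$ and $m=D$. Hence $|\Psi_n|\le P$, where $P=CMBD/2$.

The vector $u(c)$ is increasing, so it belongs to $\mathcal V$. Since $\mathcal V$ is a convex cone, $\Pi z+u(c)\in\mathcal V$, and the projection inequality gives $\langle z-\Pi z,u(c)\rangle\le0$. Therefore

$$\Psi_{n+1}-\Psi_n\ge\alpha_nR_n,\qquad R_n=\sum_{c,j}w_n(c)\,\theta_{n,j}\big(\hat\beta_n-v_{n,j}(c)\big)\big(a_j-m(c)\big).$$

Put $q_n=P-\Psi_n\in[0,2P]$. Summation by parts yields

$$\sum_{n=1}^NR_n\le\sum_{n=1}^N\frac{q_n-q_{n+1}}{\alpha_n}\le\frac{q_1}{\alpha_1}+\sum_{n=2}^Nq_n\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)\le\frac{2P}{\alpha_N}.$$

By Equation (3), $\hat\beta_n-\lambda_n=\sum_{c,j}w_n(c)\theta_{n,j}(\hat\beta_n-v_{n,j}(c))$. Multiply this by $x_n-y_n=(a_j-m(c))+e_{n,j}(c)$ and sum over $n$ and $k$ to obtain (5). Finally, $|\hat\beta_n-v_{n,j}(c)|\le2B$, and $|x_n-a_j|\le\delta/2$ whenever $\theta_{n,j}>0$. This gives (6). ∎

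*Proof of Theorem 3.1.* Convexity and (2) give

$$F(x_n,S_n,Z_n)-F(y_n,S_n,Z_n)\le\langle\hat\beta_n,x_n-y_n\rangle\le\langle\hat\beta_n-\lambda_n,x_n-y_n\rangle.$$

Now apply (6). ∎

### 3.3 Least squares slopes

The algorithm of [11] refits its slopes to all past observations by isotonic least squares. Under box constraints, this version also works without separability. We keep Steps 1–3, assign each $S_n$ to a single cluster $c_n$, and replace Step 4 by

$$v_n^k(c)=\arg\min_{v\in\mathcal V}\ \|v\|_2^2+\sum_{i<n:\,c_i=c}\ \sum_j\theta_{i,j}^k\big(\hat\beta_i^k-v_j\big)^2.\tag{7}$$

The first term places one artificial observation of zero in each cell, so that unvisited cells have a defined slope.

**Theorem 3.3.** *Suppose that $\mathcal X(s)=[0,D]^d$, that (A3.2) holds, and that $M\ge2$ and $N\ge CM$. With the slopes (7), on every sample path and for all $m(c)\in[0,D]^d$,*

$$\frac1N\sum_{n=1}^N\big[F(x_n,S_n,Z_n)-F(m(c_n),S_n,Z_n)\big]\le dBD\left(3\sqrt{\frac{CM\log(1+N)}{N}}+\frac1M\right).$$

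*Proof.* Fix a coordinate and a cluster $c$, and renumber the iterations assigned to that cluster as $1,\dots,N_c$. The vector $v_n$ maximizes over $\mathcal V$ the strictly concave function

$$Q_n(v)=\sum_{i<n}\sum_j\theta_{i,j}\big(2\hat\beta_iv_j-v_j^2\big)-\|v\|_2^2.$$

Let $\tilde v_n$ maximize $Q_n$ over the smaller cone $\mathcal K=\{v\in\mathcal V:v_1\le0\le v_M\}$, and put $\Phi_n=Q_n(\tilde v_n)$. Clipping entries to $[-B,B]$ preserves $\mathcal K$ and does not decrease $Q_n$, so $|\tilde v_{n,j}|\le B$.

**Claim 1: $\sum_j\theta_{n,j}\tilde v_{n,j}=0$.** Suppose first that $v_n\in\mathcal K$. Then $\tilde v_n=v_n$ and the sum equals $\lambda_n$. If $0<x_n<D$, then (2) gives $\lambda_n=0$. If $x_n=0$, then $0\le\lambda_n=v_{n,1}\le0$. The case $x_n=D$ is symmetric.

Suppose next that $v_{n,1}>0$. Then $x_n=0$ and $\theta_{n,1}=1$. If $\tilde v_{n,1}$ were negative, a small step from $\tilde v_n$ toward $v_n$ would stay in $\mathcal K$ and increase $Q_n$. So $\tilde v_{n,1}=0$. The remaining case, $v_{n,M}<0$, is symmetric.

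**Claim 2: $\Phi_{N_c+1}\le4B^2M\log(1+N)$.** Let $\nu_{n,j}=1+\sum_{i<n}\theta_{i,j}$. For $v=\tilde v_n+u\in\mathcal K$, optimality of $\tilde v_n$ gives $Q_n(v)\le\Phi_n-\sum_j\nu_{n,j}u_j^2$. Expanding the $n$th term around $\tilde v_n$ and using Claim 1,

$$Q_{n+1}(v)\le\Phi_n+\sum_j\Big[2\theta_{n,j}(\hat\beta_n-\tilde v_{n,j})u_j-\nu_{n+1,j}u_j^2\Big]\le\Phi_n+4B^2\sum_j\frac{\theta_{n,j}}{\nu_{n+1,j}}.$$

Since $\theta_{n,j}/\nu_{n+1,j}\le\log(\nu_{n+1,j}/\nu_{n,j})$ and $\Phi_1=0$, the claim follows by summation.

Now let $m'$ be the point of $[a_1,a_M]$ nearest to $m(c)$, and let $u_j=a_j-m'$. Then $\eta u\in\mathcal K$ for all $\eta\ge0$. With $R=\sum_{n,j}\theta_{n,j}\hat\beta_nu_j$, we obtain

$$2\eta R-\eta^2(N_c+M)D^2\le\Phi_{N_c+1}\quad\text{for all }\eta\ge0.$$

Hence $R\le2BD\sqrt{(N_c+M)M\log(1+N)}$. Also, $\sum_n\hat\beta_n(x_n-m(c))\le R+N_cB\delta$. Sum over clusters and coordinates, use $\sum_c\sqrt{N_c+M}\le\sqrt{2CN}$, and apply the subgradient inequality. ∎

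## 4 Multistage optimization with an observable state variable

Let $\xi_1,\dots,\xi_T$ be exogenous random vectors with any joint distribution, and let $S_t=(\xi_1,\dots,\xi_t)$. A policy chooses a resource vector $x_t$ as a function of $S_t$, starting from a given $x_0$. Its cost is

$$J(x)=\mathbb E\sum_{t=1}^TF_t(x_{t-1},x_t,S_t),$$

and $J^*$ denotes the infimum over policies. The function $F_t(x',x,s)$ is the least cost of moving from $x'$ to $x$, after minimizing over any other decisions in that stage. It equals $+\infty$ if the move is infeasible. All data and tie-breaking rules are taken to be measurable.

### 4.1 Algorithm for multistage optimization

Each stage $t<T$ has its own slopes, which start at zero. The approximation at stage $T$ is identically zero. Iteration $n$ follows one sample path and performs the following steps for $t=1,\dots,T$.

**Step 1: Observe $S_{n,t}$ and generate weights.** Choose $w_{n,t}$ and form $\bar F_{n,t}$ as in Section 3.1.

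**Step 2: Choose $x_{n,t}$.** Take any minimizer of $F_t(x_{n,t-1},x,S_{n,t})+\bar F_{n,t}(x)$.

**Step 3: Compute the multipliers and the split.** Find $\hat\beta_{n,t}$ and $\lambda_{n,t}\in\partial\bar F_{n,t}(x_{n,t})$ such that, for all $y'$ and $y$,

$$F_t(x_{n,t-1},x_{n,t},S_{n,t})-F_t(y',y,S_{n,t})\le\langle\hat\beta_{n,t},x_{n,t-1}-y'\rangle-\langle\lambda_{n,t},x_{n,t}-y\rangle.\tag{8}$$

These are the dual prices of the incoming and outgoing resources. We use a pair that is bounded as in Proposition 4.2. Define $\theta_{n,t}$ from $\lambda_{n,t}$ by (3).

**Step 4: Update the previous stage.** If $t\ge2$, apply (4) to the slopes of stage $t-1$, with observation $\hat\beta_{n,t}$, weights $w_{n,t-1}$ and split $\theta_{n,t-1}$.

Every pass is feasible and solves one subproblem per stage. Since any minimizer is allowed in Step 2, integer solutions may be used whenever the subproblems have them.

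### 4.2 Convergence analysis

We need convexity, recourse and a bound on prices.

**(A4.1)** There are compact convex sets $\mathcal X_t\subseteq[0,D]^d$, with $\mathcal X_0=\{x_0\}$. Each $F_t(\cdot,\cdot,s)$ is convex and lower semicontinuous, and equals $+\infty$ outside $\mathcal X_{t-1}\times\mathcal X_t$. Its finite values are uniformly bounded, and some move is feasible from every $x'\in\mathcal X_{t-1}$.

**(A4.2)** There are constants $B_t\in[0,B]$, with $B_T=0$, that have the following property for $t\ge2$. If $f$ is separable and convex with slopes in $[-B_t,B_t]$, then $x'\mapsto\min_x\{F_t(x',x,s)+f(x)\}$ is $B_{t-1}$-Lipschitz on $\mathcal X_{t-1}$ in the $\ell_1$ norm.

Assumption (A4.2) holds if each $F_t$ is $B$-Lipschitz in $x'$. It also allows hard flow constraints. Suppose that any move from $x'$ to $x$ can be imitated from $y'$, at extra cost at most $K\|y'-x'\|_1$, by a move ending within $\|y'-x'\|_1$ of $x$. Then (A4.2) holds with $B_t=(T-t)K$.

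**Theorem 4.1.** *Suppose that (A3.3), (A4.1) and (A4.2) hold. For any sequence of sample paths, any trajectories $y_n$ that are feasible for them, and any $m_t(c)\in[0,D]^d$,*

$$\frac1N\sum_{n,t}\big[F_t(x_{n,t-1},x_{n,t},S_{n,t})-F_t(y_{n,t-1},y_{n,t},S_{n,t})\big]\le T\epsilon_N+\frac{2B}N\sum_n\sum_{t<T}\sum_cw_{n,t}(c)\,\|y_{n,t}-m_t(c)\|_1.$$

We first check that Step 3 can be carried out.

**Proposition 4.2.** *Suppose that (A4.1) and (A4.2) hold and that the slopes of $\bar F_{n,t}$ lie in $[-B_t,B_t]$. Then (8) has a solution with $\|\hat\beta_{n,t}\|_\infty\le B_{t-1}$, where $B_0=0$.*

*Proof.* Let $V(y')$ be the optimal value in Step 2 when the incoming resource is $y'$. It is convex and $B_{t-1}$-Lipschitz on $\mathcal X_{t-1}$. The function

$$z\mapsto\min_{y'\in\mathcal X_{t-1}}\big\{V(y')+B_{t-1}\|z-y'\|_1\big\}$$

is a convex, $B_{t-1}$-Lipschitz extension of $V$ to $\mathbb R^d$. Let $\hat\beta_{n,t}$ be one of its subgradients at $x_{n,t-1}$. Then $(x_{n,t-1},x_{n,t})$ minimizes

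$$F_t(y',y,S_{n,t})-\langle\hat\beta_{n,t},y'\rangle+\bar F_{n,t}(y).$$

Because $\bar F_{n,t}$ is finite and convex on $\mathbb R^d$, the subdifferential sum rule applies. It gives $\lambda_{n,t}\in\partial\bar F_{n,t}(x_{n,t})$ such that $(\hat\beta_{n,t},-\lambda_{n,t})$ is a subgradient of $F_t$ at this minimizer. This is (8). ∎

*Proof of Theorem 4.1.* By Proposition 4.2, the first statement of Proposition 3.2 and induction on $n$, the slopes of stage $t$ stay in $[-B_t,B_t]$. Sum (8) over $t$ with $(y',y)=(y_{n,t-1},y_{n,t})$. Since $x_{n,0}=y_{n,0}$ and $\lambda_{n,T}=0$, the cost of $x_n$ minus the cost of $y_n$ is at most

$$\sum_{t<T}\langle\hat\beta_{n,t+1}-\lambda_{n,t},\,x_{n,t}-y_{n,t}\rangle.\tag{9}$$

Proposition 3.2 permits arbitrary bounded observations, so it does not matter that $\hat\beta_{n,t+1}$ comes from an inaccurate downstream approximation. Apply (6) to each stage. ∎

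For a deterministic problem, take $C=1$ and the standard parameters. The best of $\lceil9(TdBD/\epsilon)^2\rceil$ passes is then $\epsilon$-optimal. The run also certifies this accuracy. Average (9) over $n$ with $y_{n,t}=m_t$, and maximize the resulting affine function over $m_t\in[0,D]^d$. The maximum is computable, bounds the optimality gap, and is at most $T\epsilon_N$ by (6).

For stochastic problems, we assume from now on that the sample paths are i.i.d. Let $J_n$ be the cost of the policy used in iteration $n$, and put

$$\Delta_N=\frac1N\sum_{n=1}^N\mathbb E J_n-J^*.$$

On a scenario tree, use the nodes of each stage as clusters. An optimal policy then has zero spread, so $\Delta_N\le T\epsilon_N$.

### 4.3 Decisions on a fixed grid

In many applications the grid is fixed by the unit of resource. Under smoothness, the errors caused by the grid and by the clusters are of second order.

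**(A4.3)** For $x'\in\mathcal X_{t-1}$, we have $F_t(x',x,s)=h_t(x',x,s)+r_t(x,s)$. Here $r_t$ is convex and contains the constraints, and $h_t$ is convex on $\mathbb R^{2d}$ with an $L$-Lipschitz gradient. On $[0,D]^{2d}$, both $h_t$ and its gradient are uniformly bounded, and $\|\nabla_{x'}h_t\|_\infty\le B$.

This implies (A4.2). The optimality condition in Step 2 shows that (8) has a solution with $\hat\beta_{n,t}=\nabla_{x'}h_t(x_{n,t-1},x_{n,t},S_{n,t})$, and we use that solution.

Let the weights $w_t$ be fixed functions of $S_t$. Let $y$ be an optimal policy, and put $G_t=\mathbb E[\nabla_{x'}h_{t+1}(y_t,y_{t+1},S_{t+1})\mid S_t]$. Let $m_t(c)$ and $\gamma_t(c)$ be the means of $y_t$ and $G_t$ weighted by $w_t(c)$, and define

$$\sigma_y^2=\sum_{t<T}\mathbb E\sum_cw_t(c)\|y_t-m_t(c)\|_2^2,\qquad\sigma_G^2=\sum_{t<T}\mathbb E\sum_cw_t(c)\|G_t-\gamma_t(c)\|_2^2.$$

**Theorem 4.3.** *Suppose that (A4.1) and (A4.3) hold and that $\alpha_n=\alpha\in(0,1]$. Let $\rho=\sigma_y+\frac\delta2\sqrt{Td}$ and $\kappa=CM/(\alpha N)$. Then*

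$$\Delta_N\le2L\rho^2+2\rho\,\sigma_G+4B\rho\sqrt{Td(\alpha+\kappa)}+2TdBD\kappa.$$

With $\alpha=N^{-1/2}$, the last two terms vanish as $N\to\infty$. For a two-stage problem without a state variable, $\sigma_y=\sigma_G=0$ and the limiting error is at most $dL\delta^2$. Even the best grid point can have error $dL\delta^2/8$, as a quadratic centered in a cell shows.

*Proof.* Evaluate $y_t$ and $G_t$ on each sample path. Let $b_{n,t}$ be the conditional expectation of $\hat\beta_{n,t+1}$ given the earlier iterations and $S_{n,t}$. For a random array $u$ indexed by $(n,t,k,c,j)$, define the seminorm

$$\|u\|_*^2=\frac1N\,\mathbb E\sum_{n\le N}\sum_{t<T}\sum_{k,c,j}w_{n,t}(c)\,\theta_{n,t,j}^k\,u^2.$$

An array that lacks some of these indices is treated as constant in them.

**Claim 1: $\Delta_N\le TdBD\kappa+\rho\|b-v\|_*$.** Combine (9) with (5) and take expectations. The weights, splits, slopes and errors $e$ of stage $t$ are determined by the earlier iterations and $S_{n,t}$. We may therefore replace $\hat\beta_{n,t+1}$ by $b_{n,t}$. The triangle inequality gives $\|e\|_*\le\rho$, and the claim follows from the Cauchy–Schwarz inequality.

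**Claim 2: $\|b-v\|_*^2\le\|b-\gamma\|_*^2+4B^2Td(\alpha+\kappa)$.** Fix $t$, $k$ and $c$, and drop them from the notation. The constant vector $\gamma\mathbf 1$ lies in $\mathcal V$ and $\Pi$ is nonexpansive, so

$$\|v_{n+1}-\gamma\mathbf 1\|_2^2\le\|v_n-\gamma\mathbf 1\|_2^2+2\alpha w_n\sum_j\theta_{n,j}(\hat\beta_n-v_{n,j})(v_{n,j}-\gamma)+4\alpha^2B^2w_n.$$

Take expectations and use $2(b-v)(v-\gamma)\le(b-\gamma)^2-(b-v)^2$. Sum over $n,t,k,c$, bound each initial squared distance by $4MB^2$, and divide by $\alpha N$.

**Claim 3: $\|b-G\|_*^2\le2L\Delta_N$.** Write $J=H+R$, where $H$ and $R$ collect the terms $h_t$ and $r_t$. Let $x$ be a feasible policy. Optimality of $y$ along the segment toward $x$, together with convexity of $R$, gives $H'(y;x-y)+R(x)-R(y)\ge0$. Hence

$$J(x)-J^*\ge H(x)-H(y)-H'(y;x-y)\ge\frac1{2L}\sum_t\mathbb E\big\|\nabla h_t(x_{t-1},x_t,S_t)-\nabla h_t(y_{t-1},y_t,S_t)\big\|_2^2.$$

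The second step is the standard inequality for a convex function with an $L$-Lipschitz gradient. Apply this to the policy of each iteration, use Jensen's inequality for the conditional expectations, and average.

Since $\|G-\gamma\|_*=\sigma_G$, the three claims give

$$\Delta_N\le TdBD\kappa+\rho\Big(\sqrt{2L\Delta_N}+\sigma_G+2B\sqrt{Td(\alpha+\kappa)}\Big).$$

The inequality $\rho\sqrt{2L\Delta_N}\le\Delta_N/2+L\rho^2$ completes the proof. ∎

Claim 2 is the usual potential argument for least mean squares updates [6].

## 5 Weight functions

Theorems 3.1 and 4.1 hold path by path, so the weights may depend on past data in any way. They may, for example, be membership probabilities in a truncated Dirichlet process mixture, in the spirit of [11]. No posterior consistency is needed for the bounds, but optimality requires the spread to vanish. We give two schemes for which it does.

### 5.1 Kernel weights

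For each stage, fix a dense sequence $s_1,s_2,\dots$ in the Euclidean space of histories. Run the algorithm in epochs $\ell=1,2,\dots$ of $2^\ell$ iterations, resetting the slopes at the start of each. In epoch $\ell$, take $C=M=\ell$, $\alpha_n=1$ and Gaussian weights

$$w^{(\ell)}(c\mid s)\propto\exp\big(-\ell\,\|s-s_c\|_2^2\big),\qquad c=1,\dots,\ell.$$

**Theorem 5.1.** *Suppose that (A4.1) and (A4.2) hold. For every distribution of $(\xi_1,\dots,\xi_T)$, the average realized cost and $N^{-1}\sum_{n\le N}J_n$ both converge to $J^*$ almost surely.*

The theorem assumes no Markov property and no continuity in the state. Problem (1), with a bounded Lipschitz objective, is the case $T=2$.

*Proof.* Put $\phi_\ell(s)=\sum_cw^{(\ell)}(c\mid s)\min(1,\|s-s_c\|_2)$. Fix $s$ and $r>0$. For large $\ell$ some center is within $r/2$ of $s$, so the centers farther than $r$ have total weight at most $\ell e^{-3\ell r^2/4}$. Thus $\phi_\ell(s)\to0$.

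Fix $\eta>0$ and a policy $y$ with $J(y)\le J^*+\eta$. Bounded Lipschitz functions are dense in $L^1$ of any Borel probability measure on a Euclidean space. So there are functions $\tilde y_t$ with values in $[0,D]^d$ and a constant $K$ such that

$$\mathbb E\|y_t(S_t)-\tilde y_t(S_t)\|_1\le\eta,\qquad\|\tilde y_t(s)-\tilde y_t(s')\|_1\le K\min(1,\|s-s'\|_2).$$

Apply Theorem 4.1 to each epoch, including the last partial one, with $m_t(c)=\tilde y_t(s_c)$. Epoch $\ell$ contributes a fixed amount $TdBD\ell^2$ and a further $TdBD/\ell$ per iteration. These contributions sum to $o(N)$.

The within-cluster distance at iteration $n$ and stage $t$ is at most

$$\|y_t(S_{n,t})-\tilde y_t(S_{n,t})\|_1+K\phi_\ell(S_{n,t}).$$

By the strong law, its average has limit superior at most $\eta+K\,\mathbb E\sup_{\ell\ge\ell_0}\phi_\ell(S_t)$ for every $\ell_0$. The expectation tends to zero by dominated convergence. Using the strong law for the cost of $y$ as well, the average realized cost has limit superior at most $J^*+(1+2BT)\eta$. Let $\eta$ decrease to zero along a sequence.

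Finally, the realized cost of iteration $n$ minus $J_n$ is a bounded martingale difference, so its average tends to zero almost surely. Since $J_n\ge J^*$, both averages converge to $J^*$. ∎

### 5.2 Weights based on recent history

For strongly convex Markov problems, a short window of the history suffices. Use one cluster for each value of the last $\ell$ observations, with indicator weights.

**Theorem 5.2.** *Suppose that (A4.1) and (A4.3) hold and that each $r_t$ is $\mu$-strongly convex. Suppose also that $(\xi_t)$ is a Markov chain with $A$ states and that $h_t$ and $r_t$ depend on $S_t$ only through $\xi_t$. With $C=A^\ell\le N$ and the standard parameters,*

$$\Delta_N\le TdBD\left(3\sqrt{A^\ell/N}+2\Big(1+\frac{\mu}{2L}\Big)^{-\ell}\right).$$

An error of $\epsilon\,TdBD$ therefore takes $O(\epsilon^{-2-q})$ passes, where $q=\log A/\log(1+\mu/2L)$. This count is independent of $T$ and $d$, although the scenario tree may have $A^T$ leaves. The locality argument in the proof follows an idea of Li, Qu and Li [15].

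*Proof.* Give the space of adapted processes the norm $\|y\|^2=\sum_t\mathbb E\|y_t\|_2^2$, and write $J=H+R$ as before. Each $y_t$ appears in at most two terms of $H$, so $\nabla H$ is $2L$-Lipschitz. Starting from $y^{(0)}=0$, define

$$y^{(i+1)}=\operatorname{prox}_{R/2L}\Big(y^{(i)}-\frac1{2L}\nabla H(y^{(i)})\Big).$$

The gradient step is nonexpansive, the proximal map contracts by the factor $\omega=(1+\mu/2L)^{-1}$, and the optimal policy $y$ is a fixed point. Thus $\|y^{(\ell)}-y\|\le\omega^\ell D\sqrt{Td}$, and so $\sum_t\mathbb E\|y_t^{(\ell)}-y_t\|_1\le TdD\omega^\ell$.

The component $y_t^{(i+1)}$ is determined by $\xi_t$, $y_{t-1}^{(i)}$, $y_t^{(i)}$ and, for $t<T$,

$$\mathbb E\big[\nabla_{x'}h_{t+1}(y_t^{(i)},y_{t+1}^{(i)},\xi_{t+1})\mid S_t\big].$$

By induction and the Markov property, $y_t^{(\ell)}$ depends only on the last $\ell$ observations. It lies in $[0,D]^d$, so it can serve as $m_t(c)$ in Theorem 4.1. Taking expectations gives the result. ∎

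## 6 Counterexample and lower bounds

### 6.1 Failure of the two-sided update

The customary treatment of a breakpoint smooths the observation into both adjacent slopes. This *two-sided update* is Equation (4) with $\theta_{n,j}^k=1$ for each cell containing $x_n^k$. Theorem 3.1 is false for it.

**Proposition 6.1.** *For every $M\ge2$ there is a deterministic problem satisfying (A3.1) and (A3.2), with $d=2$, $C=D=1$ and $B=6$, that has the following property. Start all slopes at $-4$, and let the solver return an extreme point of the set of minimizers. For any stepsizes in $(0,1]$, every decision made under the two-sided update has excess cost at least $1-3/(2M)$.*

*Proof.* Let $\mathcal X=\{(\tau,\tau+\delta/2):0\le\tau\le1-\delta\}$. Let $P$ and $Q$ be the points with $\tau=1-3\delta/2$ and $\tau=1-\delta$, and let $\bar x$ be their midpoint. Define

$$F(x)=\max\big\{\langle(4,-3),x-\bar x\rangle,\ \langle(-4,6),x-\bar x\rangle\big\}.$$

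Its gradient is $(4,-3)$ at $P$ and $(-4,6)$ at $Q$. Along $\mathcal X$ it increases in $\tau$ with slope at least 1, so both points have the stated excess cost.

We show by induction that the two slope vectors have the form $(-4,\dots,-4,p,p)$ and $(-4,\dots,-4,l,r)$, where

$$-4\le p\le4,\qquad-4\le l\le-3,\qquad l\le r\le6,\qquad W:=3p+2r\le0.$$

This holds initially. It implies $p\le8/3$, so the slope $p+l$ of the approximation just to the left of $P$ is negative. Between $P$ and $Q$ the slope is $p+r$. Hence the decision is $P$ or $Q$, and it is $P$ only if $p+r\ge0$.

At $Q$, both copies of $p$ move toward $-4$ and $r$ moves toward $6$. The projection has no effect, and $W$ becomes $(1-\alpha)W$.

At $P$, the first copy of $p$ moves toward $4$ and is then averaged with the second, so both become $p+\alpha(4-p)/2$. Both $l$ and $r$ move toward $-3$. The change in $W$ is

$$-\alpha\Big(\frac{3p}2+2r\Big)=-\alpha\Big(3(p+r)-\frac W2\Big)\le0.$$

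In both cases the other inequalities are preserved, which completes the induction. ∎

### 6.2 Sharpness of the bounds

The rate in Theorem 3.1 is optimal, by a standard testing argument of the kind used in [1].

**Proposition 6.2.** *Let $N\ge C$. For any method that observes $N$ i.i.d. states and entire sample functions, there is a problem with $C$ states satisfying (A3.1) and (A3.2) on which its decision rule has expected excess cost at least $\frac1{12}dBD\sqrt{C/N}$.*

*Proof.* Let $S$ be uniform, $\mathcal X=[0,D]^d$ and $F=B\langle Z,x\rangle$. Given $S=s$, let the $Z^k$ be independent signs with means $\eta\zeta_{k,s}$, where $\zeta_{k,s}=\pm1$ and $\eta=\frac13\sqrt{C/N}$. Changing one $\zeta_{k,s}$ changes the law of the data by Kullback–Leibler divergence

$$\frac NC\,\eta\log\frac{1+\eta}{1-\eta}\le\frac13.$$

By Pinsker's inequality, the total variation distance is less than $1/2$. The excess cost in coordinate $k$ and state $s$ is $B\eta x^k$ under one sign and $B\eta(D-x^k)$ under the other. Its expectation, averaged over the two signs, is thus at least $B\eta D/4$. Average over $\zeta$ and $s$, and sum over $k$. ∎

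The spread term in Theorem 4.1 is also necessary. Take $T=d=2$ and $C=B=D=1$, and let $\xi_1=\pm\sigma$ with equal probability, where $0<\sigma\le1/2$. The first stage forces $x^1=1/2+\xi_1$ and charges $(x^2-1/2)^2$. The second stage charges $|x^1-x^2|$. A separable convex approximation that ignores the state selects the same $x^2$ for both outcomes, so its expected cost is at least $\sigma$. The policy $x^2=x^1$ costs $\sigma^2$. The gap is therefore at least $\sigma/2$, and the spread term for that policy is $4\sigma$.

## 7 Discussion

Greedy separable approximations can solve convex problems whose objectives they cannot represent. This confirms the suggestion in [11] for the recursive update under arbitrary convex constraints, and for the least squares update under box constraints, once the multiplier split is used. In multistage problems, the error that remains after refining the grid is controlled by how much the optimal resource levels vary within a cluster of states. A richer state variable removes it.

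Our guarantees concern averages over iterations, and we do not prove convergence of the last iterate. Theorem 3.3 does not cover coupled constraints or overlapping kernel weights. The feasible set in Proposition 6.1 has vertices off the grid, so the behavior of the two-sided update on integer network problems is still undecided. We have not compared the two updates numerically.

## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58, 2012.

[2] T. Asamov, D. F. Salas and W. B. Powell. SDDP vs. ADP: The effect of dimensionality in multistage stochastic optimization for grid level energy storage. arXiv:1605.01521, 2016.

[3] P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

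[4] P. Barros, V. Guigues, J. Liang and R. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

[5] K. Barty, J.-S. Roy and C. Strugarek. A stochastic gradient type algorithm for closed-loop problems. *Math. Program.* 119, 2009.

[6] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.

[7] R. K.-M. Cheung and W. B. Powell. SHAPE: A stochastic hybrid approximation procedure for two-stage stochastic programs. *Oper. Res.* 48, 2000.

[8] D. P. Foster. A proof of calibration via Blackwell's approachability theorem. *Games Econom. Behav.* 29, 1999.

[9] D. P. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy* 129, 2021.

[10] G. A. Godfrey and W. B. Powell. An adaptive, distribution-free algorithm for the newsvendor problem with censored demands, with applications to inventory and distribution. *Management Sci.* 47, 2001.

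[11] L. A. Hannah, W. B. Powell and D. M. Blei. Stochastic search with an observable state variable. arXiv:1006.4338, 2010.

[12] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007. (The follow-the-leader estimate in Claim 2 of Theorem 3.3 is of this type.)

[13] E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[14] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[15] Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. *IEEE Trans. Automat. Control* 66, 2021.

[16] J. Nascimento and W. B. Powell. An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls. *IEEE Trans. Automat. Control* 58, 2013.

[17] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.* 52, 1991.

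[18] W. B. Powell, A. Ruszczyński and H. Topaloglu. Learning algorithms for separable approximations of discrete stochastic optimization problems. *Math. Oper. Res.* 29, 814–836, 2004.

[19] H. Topaloglu and W. B. Powell. Dynamic-programming approximations for stochastic time-staged integer multicommodity-flow problems. *INFORMS J. Comput.* 18, 2006.

[20] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.* 196, 935–985, 2022.

[21] S. Zhou, H. Zhang, N. Shi, Z. Xu and F. Wang. A new convergent hybrid learning algorithm for two-stage stochastic programs. *European J. Oper. Res.* 283, 2020.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
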